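\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\stitle}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\title{On the Equivalence of Privacy Failure and Reconstruction\\ for Variants of the Sparse Vector Technique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse vector technique and its variants add noise to a stream of queries, keep the noisy values hidden, and publish how they compare with noisy thresholds or with each other. Because hidden noise is reused, the answers are correlated, and several published variants have turned out not to be private. Chen and Machanavajjhala showed that one family of variants also lets an adversary recover counts exactly. For general mechanisms, however, a failure of differential privacy need not disclose more than one bit.

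In this paper we analyze all mechanisms that publish such comparisons, with Laplace query noise, arbitrary public control flow and unbounded memory. We give upper and lower bounds of the same form on their $(\eps,\delta)$ privacy parameters, in terms of a score that is computed by changing one query at a time. We then show that every large privacy violation yields a reconstruction attack. For any fixed $\eta>0$, if the mechanism is not $(\eps,\delta)$-differentially private, an adversary can recover $\Omega(\sqrt{\eps}/\log\eps)$ bits of its choice from any database, all of them correctly, with probability $\delta-\eta$. The square root is optimal. As a result, the infimum of the values $\delta$ for which a variant has a finite $\eps$ is \emph{exactly} the probability with which it can be made to disclose an arbitrarily large database in full.
\end{abstract}

\section{Introduction}\label{sec:intro}

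The Laplace mechanism \cite{DMNS} answers each query with fresh noise. Its answers are independent, so the privacy loss of a run is the sum of the losses of the individual queries. This makes the mechanism easy to analyze, but every query must be paid for.

The \emph{sparse vector technique} (SVT) \cite{DNRRV,HR,DR} reports only whether each noisy query exceeds a hidden noisy threshold, and it pays only for the positive answers. Its variants use several thresholds, refresh them, compare queries with one another, release some numerical values, or change the stopping rule. When one hidden value affects many answers, the losses no longer add up, and small changes to the algorithm can destroy privacy. Chen and Machanavajjhala \cite{CM} studied \emph{generalized private threshold testing} (GPTT), which drops the limit on positive answers and had been claimed to be private. They identified the error in the published analyses, and they observed that refuting differential privacy does not by itself show that much is disclosed. They answered this second question for GPTT with an attack that recovers small counts.

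Later work has concentrated on deciding which variants are private. Zhang et al.\ \cite{ZXX} and Lyu et al.\ \cite{LSL} refuted several variants; the latter also corrected the argument of \cite{CM} for the case of noisy queries. Chadha et al.\ \cite{CSV,CSVB} decide \emph{pure} differential privacy for classes of variants described by finite automata. For approximate privacy there are analyses of particular algorithms \cite{BSU,ZW,KMS,QSZ}, and there is the target-charging technique of Cohen and Lyu \cite{CL}, a general sufficient condition for mechanisms that test each noisy value against public conditions. General reconstruction and tracing attacks \cite{DN,DSSUV} start from the assumption that a mechanism is \emph{accurate}. We know of no earlier characterization of approximate privacy for this family, and no earlier attack on it that starts from a privacy violation alone.

In this article we answer both questions of \cite{CM} for the class of \emph{comparison mechanisms}. These may store any number of noisy queries and thresholds and publish any comparisons among them. Our contributions are as follows.
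\begin{itemize}
\item We characterize their privacy. The \emph{score} of a transcript is the sum, over the queries, of the squared relative change in its probability when that one query is moved to its value on the neighboring database. Let $B$ be the worst-case $(1-\delta)$-quantile of the score. The privacy parameter is of order $B+\sqrt{B\ln(1/\delta)}$, as for a Gaussian mechanism. This holds up to a polynomial change in $\delta$ and an additive $O(\eps_0\ln(1/\delta))$, where $1/\eps_0$ is the scale of the query noise (Theorems~\ref{thm:private} and~\ref{thm:nonprivate}).
\item We give one attack that works against every comparison mechanism that is not $(\eps,\delta)$-differentially private. It recovers $\Omega(\sqrt\eps/\log\eps)$ chosen bits with probability close to $\delta$, using queries that each depend on a single bit (Theorem~\ref{thm:recon}). In general no attack recovers more than $O(\sqrt\eps)$ bits (Theorem~\ref{thm:tight}).
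\item We deduce an exact identity for unbounded streams: the best achievable $\delta$ equals the probability of total reconstruction (Corollary~\ref{cor:identity}). Thus every comparison mechanism either has a finite $\eps$ for every $\delta>0$, or discloses databases of every size with a fixed positive probability.
\end{itemize}

\noindent{\bf Organization:}
Section~\ref{sec:prelim} gives definitions and the correlation inequality that we use. Section~\ref{sec:model} defines comparison mechanisms and shows that small scores imply privacy. Section~\ref{sec:nonprivate} proves the converse. Section~\ref{sec:recon} presents the attack and its limits.

\section{Preliminaries}\label{sec:prelim}

\stitle{Databases:}
A database is a finite multiset over a domain that contains the positive integers. Two databases are \emph{neighbors} if one is obtained from the other by adding an entry. A \emph{query} is a real function of the database that changes by at most $1$ between neighbors.

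\stitle{Differential Privacy:}
Our mechanisms interact with an analyst and may be willing to continue forever. Each analyst stops after a bounded number of rounds, and chooses the bound itself. The \emph{transcript} is the sequence of outcomes that the mechanism publishes.

\begin{definition}[$(\eps,\delta)$-differential privacy]
A mechanism is $(\eps,\delta)$-differentially private if, for every deterministic analyst and all neighbors $D,D'$, the laws $P,P'$ of the transcript on $D,D'$ satisfy $P(\cE)\le e^\eps P'(\cE)+\delta$ for every set $\cE$.
\end{definition}

By averaging, the same inequality holds for the output of a randomized analyst. The \emph{privacy loss} of a transcript $\tau$ is $\ln(P(\tau)/P'(\tau))$. If the loss exceeds $\eps$ with probability at most $\delta$ under $P$, then the inequality in the definition holds.

\stitle{Noise:}
Fix any $\eps_0>0$. A density $f$ on $\mathbb R$ is \emph{admissible} if $\ln f$ is concave and $\eps_0$-Lipschitz. Laplace and logistic densities of scale at least $1/\eps_0$ are admissible. We write $R=e^{\eps_0}-1$. The letters $c$ and $C$ denote positive constants that depend only on $\max\{1,\eps_0\}$ and may change from line to line. In particular they are absolute when $\eps_0\le1$, and $\eps_0\le R\le C\eps_0$. We do not optimize them.

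\stitle{Cells:}
A \emph{cell} is a subset of $\mathbb R^n$ defined by a finite conjunction of constraints of the forms $y_i-y_j\le a$, $y_i\le a$ and $y_i\ge a$, any of which may be strict. Each such constraint is preserved by taking the coordinatewise maximum or minimum of two points. So the FKG inequality \cite{FKG} applies to cells, in the following form.

\begin{theorem}[FKG inequality; see \cite{KR}]\label{thm:fkg}
Let $\nu$ be a product probability measure on $\mathbb R^n$. Let $K$ be a Borel set with $\nu(K)>0$ that is closed under coordinatewise maximum and minimum. If $\phi,\psi$ are bounded, measurable and nondecreasing in every coordinate, then
$\E_\nu[\phi\psi\mid K]\ge\E_\nu[\phi\mid K]\,\E_\nu[\psi\mid K]$.
\end{theorem}

\section{Comparison Mechanisms}\label{sec:model}

A \emph{comparison mechanism} is any mechanism of the form shown in Algorithm~\ref{alg:model}. All of its choices are arbitrary functions of the outcomes published so far and of any public parameters sent by the analyst. It uses a query only by evaluating it on the database. We place no bound on its memory or computation.

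\begin{algorithm}[t]
\caption{Comparison Mechanism}\label{alg:model}
{\bf Input}: Database $D$, an adaptively chosen stream of queries\\
{\bf Output}: A stream of outcomes
\begin{algorithmic}[1]
\State Start with no registers. In each round, halt or do one of the following.
\State {\bf Query:} choose an admissible density, receive a query $q$, and store $q(D)$ plus fresh noise with that density in a new hidden register.
\State {\bf Draw:} choose any distribution on $\mathbb R$, and store a fresh sample in a new hidden register.
\State {\bf Publish:} if there are $r$ registers, choose a finite partition of $\mathbb R^r$ into cells, and announce the cell that contains the vector of registers.
\end{algorithmic}
\end{algorithm}

Many algorithms from prior work have this form. SVT, and GPTT with any positive amount of query noise, draw a threshold and publish one comparison per query. The threshold noise is unrestricted and may be absent. A threshold that depends on the data is another noisy query. Other examples are SVT with refreshed thresholds \cite{DR}, report-noisy-max and one-shot top-$k$ selection \cite{QSZ}, and noisy sorting. Only the published outcome has to be a cell, so report-noisy-max need not reveal the order of the losers. Noisy values and gaps between them \cite{DWZK} can be published to any finite precision and range, and our bounds do not depend on either. Public coin tosses can be simulated by drawing and publishing.

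An \emph{instance} consists of a deterministic analyst and two neighbors $D,D'$. The possible interactions form a finite tree whose leaves are the transcripts. Number the registers created anywhere in this tree $1,\dots,n$, and imagine that all are sampled in advance. The node that creates register $i$ determines its query $q_i$, if there is one, and its noise. Hence the registers are independent, with laws $\mu_i$ on $D$ and $\mu_i'$ on $D'$. The register vectors that lead to a transcript $\tau$ form a cell $K_\tau$, and these cells partition $\mathbb R^n$. With $\mu=\bigotimes_i\mu_i$ we have $P(\tau)=\mu(K_\tau)$. We discard transcripts with $P(\tau)=0$, since they have probability zero under every law considered below.

\begin{definition}[Score]
Let $P^{(i)}$ be the law of the transcript when register $i$ has law $\mu_i'$ and every other register $j$ has law $\mu_j$. The score of $\tau$ is
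\[
S(\tau)=\sum_{i=1}^n\left(\frac{P^{(i)}(\tau)}{P(\tau)}-1\right)^2 .
\]
\end{definition}
Only the queries actually asked in $\tau$ contribute to the sum.

\subsection{Privacy Analysis of Comparison Mechanisms}

\begin{theorem}\label{thm:private}
Let $0<\delta\le1/3$, $L=\ln(1/\delta)$ and $B>0$. If $P(S>B)\le\delta$ on every instance, then the mechanism is $\big(C(B+\sqrt{BL}+\eps_0L),\,5\delta\big)$-differentially private.
\end{theorem}

We first set up a family of laws that is used in all of our proofs. Fix an instance. Let $\sigma_i=-1$ if register $i$ holds a query with $q_i(D')<q_i(D)$, and let $\sigma_i=1$ otherwise. Put
\[
\ell_i=\frac{d\mu_i'}{d\mu_i},\qquad g_i=\sigma_i(\ell_i-1),
\]
with $\ell_i=1$ for a drawn register. By admissibility, $\ell_i$ takes values in $[e^{-\eps_0},e^{\eps_0}]$ and $g_i$ is nondecreasing. Also $|g_i|\le R$ and $\E_{\mu_i}g_i=0$.

Call $t\in\mathbb R^n$ \emph{valid} if each coordinate satisfies $|t_i|\le1/(2R)$ or $\sigma_it_i\in[0,1]$. Then $1+t_ig_i$ is a probability density with respect to $\mu_i$, and it is bounded and bounded away from zero. Let $\mu^t$ be the product of these tilted laws, and put
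\[
F_\tau(t)=\mu^t(K_\tau)=\E_\mu\Big[1_{K_\tau}\prod_i(1+t_ig_i)\Big].
\]
Each $F(t)$ is a probability distribution on transcripts, with $F(0)=P$ and $F(\sigma)=P'$. By Markov's inequality, for valid $b$ and $t$,
\begin{equation}\label{eq:markov}
\Pr_{\tau\sim F(b)}\big[F_\tau(t)>e^LF_\tau(b)\big]\le e^{-L}.
\end{equation}

We drop the subscript $\tau$ when the transcript is fixed. Let $t^{-i}$ be $t$ with coordinate $i$ set to zero, and let $w_i(t)=\E_{\mu^{t^{-i}}}[g_i\mid K_\tau]$. Then
\begin{equation}\label{eq:affine}
F(t)=F(t^{-i})\,\big(1+t_iw_i(t)\big),\qquad |w_i(t)|\le R .
\end{equation}
Write $u_i=w_i(0)$. We have $\sigma_iu_i=P^{(i)}(\tau)/P(\tau)-1$, so $S=\|u\|^2$. Here and below, $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{lem:mono}
On valid vectors, $w_i(t)$ is nondecreasing in every coordinate of $t$. If $b$ and $t$ are valid with disjoint supports, and $t\ge0$ or $t\le0$, then
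\[
F(b+t)\ge F(b)\prod_i\big(1+t_iw_i(b)\big).
\]
\end{lemma}
\begin{proof}
If $t\le t'$, the function $\psi=\prod_{j\ne i}(1+t_j'g_j)/(1+t_jg_j)$ is positive, bounded and nondecreasing. With $\nu=\mu^{t^{-i}}$, Theorem~\ref{thm:fkg} gives
\[
w_i(t')=\frac{\E_\nu[g_i\psi\mid K_\tau]}{\E_\nu[\psi\mid K_\tau]}\ge\E_\nu[g_i\mid K_\tau]=w_i(t).
\]
For the second claim, move from $b$ to $b+t$ one coordinate at a time. By \eqref{eq:affine}, step $i$ multiplies $F$ by $1+t_iw_i(s)$, where $s$ is the current point. We have $s\ge b$ if $t\ge0$, and $s\le b$ if $t\le0$. In both cases $1+t_iw_i(s)\ge1+t_iw_i(b)>0$.
\end{proof}

Theorem~\ref{thm:private} follows from the next lemma and a union bound.

\begin{lemma}\label{lem:loss}
For every instance, $B>0$ and $L\ge1$,
\[
\Pr_{\tau\sim P}\Big[S(\tau)\le B\ \text{ and }\ \ln\frac{P(\tau)}{P'(\tau)}>C\big(B+\sqrt{BL}+\eps_0L\big)\Big]\le4e^{-L}.
\]
\end{lemma}
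\begin{proof}
Let $U=\{i:\sigma_i=1\}$ and $V=\{i:\sigma_i=-1\}$, with indicator vectors $\one_U$ and $\one_V$. Let $T$ be the point of the interval $[\min\{1,\frac1{2R}\},\frac1{2R}]$ closest to $\sqrt{L/B}$. Put
\[
A=e^{\eps_0},\qquad \Gamma=L/T+TB,\qquad \Lambda=\Gamma+AB .
\]
Then $T\ge c$. If $T=\sqrt{L/B}$, then $\Gamma=2\sqrt{BL}$. If $T$ is larger, then $T\le1$ and $\Gamma\le2TB\le2B$. If $T$ is smaller, then $\Gamma\le2L/T=4RL$. Thus $\Lambda\le C(B+\sqrt{BL}+\eps_0L)$.

By \eqref{eq:markov}, except with probability $4e^{-L}$ we have $F(t)\le e^LF(0)$ for the four vectors
\[
t=-T\one_U,\quad T\one_V,\quad -T\one_V,\quad \one_U+T\one_V .
\]
Fix such a transcript with $S\le B$. We show that its privacy loss is at most $C\Lambda$. We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\ln(1+x)\ge x-Ax^2$ for $1+x\ge1/A$.

Applying Lemma~\ref{lem:mono} with $b=0$ to the first three vectors gives
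\[
\sum_{i\in U}u_i\ge-\Gamma,\qquad \Big|\sum_{i\in V}u_i\Big|\le\Gamma .
\]
We first move the queries in $U$. For $i\in U$, the number $1+u_i$ is a conditional mean of $\ell_i$, so it is at least $1/A$. Hence
\begin{equation}\label{eq:up}
\ln\frac{F(\one_U)}{F(0)}\ge\sum_{i\in U}\ln(1+u_i)\ge-\Lambda .
\end{equation}

Next we bound the effect of this move on the queries in $V$. Put $w_i=w_i(\one_U)\ge u_i$ and $\Delta=\sum_{i\in V}(w_i-u_i)$. The derivative of $w\mapsto\ln(1+Tw)$ is at least $2T/3$ on $[-R,R]$. By the bound for the fourth vector, \eqref{eq:up} and Lemma~\ref{lem:mono},
\[
L+\Lambda\ \ge\ \ln\frac{F(\one_U+T\one_V)}{F(\one_U)}\ \ge\ \sum_{i\in V}\ln(1+Tw_i)\ \ge\ -T\Gamma-T^2B+\tfrac23T\Delta .
\]
Therefore $\Delta\le3\Gamma+3\Lambda/(2T)\le C\Lambda$.

Finally we move the queries in $V$. For $i\in V$, both $1-w_i$ and $1-u_i$ are conditional means of $\ell_i$, so both are at least $1/A$. By Lemma~\ref{lem:mono},
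\[
\ln\frac{F(\sigma)}{F(\one_U)}\ge\sum_{i\in V}\ln(1-w_i)\ge\sum_{i\in V}\ln(1-u_i)-A\Delta\ge-\Lambda-A\Delta .
\]
Adding \eqref{eq:up} shows that the loss is at most $2\Lambda+A\Delta\le C\Lambda$.
\end{proof}

\subsection{Computing with Scores}\label{sec:examples}

We give one upper bound and one lower bound on the score. The upper bound uses the entropy proof of Chang's inequality \cite{IMR}.

\begin{corollary}
Let $0<\delta\le1/3$. If a comparison mechanism has at most $N$ possible transcripts against each deterministic analyst, then it is $(\eps,5\delta)$-differentially private with
\[
\eps=C\Big(\eps_0^2\ln(N/\delta)+\eps_0\sqrt{\ln(N/\delta)\ln(1/\delta)}\Big).
\]
\end{corollary}
\begin{proof}
Let $\nu=\mu(\cdot\mid K_\tau)$, with marginals $\nu_i$. Pinsker's inequality gives $u_i^2\le2R^2\,\mathrm{KL}(\nu_i\|\mu_i)$. Since $\mu$ is a product, these divergences sum to at most $\mathrm{KL}(\nu\|\mu)=\ln(1/P(\tau))$. The transcripts with $P(\tau)<\delta/N$ have total probability at most $\delta$. Apply Theorem~\ref{thm:private} with $B=2R^2\ln(N/\delta)$.
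\end{proof}

For the lower bound, consider GPTT with threshold $\theta$, arbitrary threshold noise $\zeta$, and Laplace query noise of scale $1/\eps_0$. Ask $k$ queries that equal $\theta$ on $D$ and $\theta+1$ on $D'$. Given $\zeta$, moving query $i$ multiplies the probability of its answer by some factor, and $P^{(i)}(\tau)/P(\tau)$ is the posterior mean of that factor. For a positive answer the factor is always at least $1$, and it is at least $2-e^{-\eps_0}$ when $\zeta\ge0$. For a negative answer it is always at most $1$, and it equals $e^{-\eps_0}$ when $\zeta\le0$. One of these two events has posterior probability at least $1/2$. So if there are $k_\top$ positive and $k_\bot$ negative answers,
\begin{equation}\label{eq:gptt}
S(\tau)\ge\tfrac14(1-e^{-\eps_0})^2\min\{k_\top,k_\bot\}.
\end{equation}
Given $\zeta$, the answers are independent copies of a nonconstant bit. Hence the score tends to infinity in probability as $k$ grows.

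\section{Mechanisms with Large Scores are not Private}\label{sec:nonprivate}

We now show that the bound of Theorem~\ref{thm:private} has the right form for every comparison mechanism.

\begin{theorem}\label{thm:nonprivate}
Let $0<\delta\le\min\{\eps_0,1/3\}$, $L=\ln(1/\delta)$ and $B\ge C\eps_0^2L$. If $P(S>B)\ge\delta$ on some instance, then the mechanism is not $\big(c(B+\sqrt{BL}),\,\delta^{23}\big)$-differentially private.
\end{theorem}

The score describes what happens when one query moves, while a privacy violation needs many queries to move together. We therefore first show that, for most transcripts, the vector of single-query effects changes little when the other queries are perturbed. The attack of Section~\ref{sec:recon} relies on the same fact.

Let $\one$ be the all-ones vector, and put $S_b=\sum_iw_i(b)^2$. By \eqref{eq:affine}, the logarithmic derivative $h_i(t)=\partial_i\ln F(t)$ satisfies
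\begin{equation}\label{eq:step}
h_i(t)=\frac{w_i(t)}{1+t_iw_i(t)},\qquad F(t+se_i)=F(t)\big(1+s\,h_i(t)\big),
\end{equation}
where $e_i$ is the $i$th unit vector.

\begin{lemma}\label{lem:osc}
Let $L,T>0$ and $(\|b\|_\infty+2T)R\le1/4$. With probability at least $1-3e^{-L}$ over $\tau\sim F(b)$, both of the following hold:
\begin{enumerate}
\item[(i)] $\sum_i\big(w_i(b+T\one)-w_i(b-T\one)\big)\le4L/T+16TS_b$;
\item[(ii)] $\ln F(b)-\ln F(b-s\sigma)\le17s\,(L/T+4TS_b)$ for all $s\in[0,T]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:markov} we may assume that $F(t)\le e^LF(b)$ for $t=b+2T\one$, $b-2T\one$ and $b+T\sigma$. Let $H(a,w)=w/(1+aw)$, so that $h_i(t)=H(t_i,w_i(t))$. All arguments below satisfy $|aw|\le1/4$, and there
\[
\tfrac12\le\partial_wH\le2,\qquad|\partial_aH|\le2w^2 .
\]

(i) For $0\le s\le2T$, compare $h_i(b\pm s\one)$ with $H(b_i\pm s,w_i(b))$. By Lemma~\ref{lem:mono}, $w_i(b-s\one)\le w_i(b)\le w_i(b+s\one)$, so
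\[
h_i(b+s\one)-h_i(b-s\one)\ge\tfrac12\big(w_i(b+s\one)-w_i(b-s\one)\big)-4s\,w_i(b)^2 .
\]
The difference in parentheses is nonnegative and nondecreasing in $s$. Sum over $i$ and integrate over $[0,2T]$. Writing $\Omega$ for the left side of (i), we get
\[
2L\ge\ln F(b+2T\one)+\ln F(b-2T\one)-2\ln F(b)\ge\tfrac12T\Omega-8T^2S_b .
\]
This proves (i).

(ii) Let $\phi(s)=\ln F(b+s\sigma)$. For $|s|\le T$, both $w_i(b+s\sigma)$ and $w_i(b)$ lie between $w_i(b-T\one)$ and $w_i(b+T\one)$. Hence
\[
|\phi'(s)-\phi'(0)|\le\sum_i|h_i(b+s\sigma)-h_i(b)|\le2\Omega+2TS_b\le8L/T+34TS_b .
\]
Since $\phi(T)-\phi(0)\le L$, we have $\phi'\le L/T$ at some point of $[0,T]$. Thus $\phi'\le17L/T+68TS_b$ throughout $[-T,T]$. Integrating over $[-s,0]$ gives (ii).
\end{proof}

Fix the constants
\[
\kappa=\frac1{6400\max\{1,R\}},\qquad C_0=(72\cdot180)^2,
\]
and put $d_i=w_i(\kappa\one)-w_i(-\kappa\one)$. By Lemma~\ref{lem:mono}, $|w_i(t)-u_i|\le d_i$ for all $t\in[-\kappa,\kappa]^n$. Call a transcript \emph{stable} if $\|d\|\le\sqrt S/8$.

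\begin{lemma}\label{lem:stable}
Let $b\in[-\kappa,\kappa]^n$ and $L>0$. With probability at least $1-3e^{-L}$ over $\tau\sim F(b)$,
\begin{equation}\label{eq:d}
\|d\|\le\sqrt S/9+180R\sqrt L .
\end{equation}
A transcript that satisfies \eqref{eq:d} and $S\ge C_0R^2L$ is stable. For a stable transcript and any points $t^1,\dots,t^n\in[-\kappa,\kappa]^n$, the vector $h=(h_1(t^1),\dots,h_n(t^n))$ satisfies
\begin{equation}\label{eq:stable}
\langle u,h\rangle\ge\tfrac34S,\qquad\tfrac12S\le\|h\|^2\le2S,\qquad\|h\|_\infty\le2R .
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:osc}(i) with $T=1/(3200R)$. Since $T\ge2\kappa$, we have $b-T\one\le-\kappa\one$ and $b+T\one\ge\kappa\one$. As $0\le d_i\le2R$,
\[
\|d\|^2\le2R\,(4L/T+16TS_b)=25600R^2L+S_b/100 .
\]
Also $\sqrt{S_b}\le\sqrt S+\|d\|$. Thus $\|d\|\le160R\sqrt L+(\sqrt S+\|d\|)/10$, which gives \eqref{eq:d}. The second claim holds because $1/9+1/72=1/8$.

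For the last claim, $\kappa R\le1/6400$ implies $|h_i(t^i)-w_i(t^i)|\le|w_i(t^i)|/6399$. So $\|h\|_\infty\le2R$, and
\[
\|h-u\|\le\|d\|+(\|u\|+\|d\|)/6399\le\|u\|/4 .
\]
This implies the other two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonprivate}]
Put $\gamma=\frac\kappa2\sqrt{BL}+\frac{\kappa^2}{24}B$. Suppose that the mechanism is $(\gamma/4,\delta')$-differentially private. We show that $\delta'>\delta^{23}$.

Given $z\in\{0,1\}^n$, modify the analyst by replacing $q_i$ with the constant $q_i(D)$ whenever $z_i=0$. Its transcript has law $P$ on $D$, and law $F(\sigma_1z_1,\dots,\sigma_nz_n)$ on $D'$. If $\sigma_it_i\in[0,1]$ for all $i$, then $F(t)$ is a mixture of these laws. So $P$ and $F(t)$ satisfy the privacy inequality in both directions. If $P_1,P_2$ are these two laws in either order, the set $\cE=\{P_1\ge e^{\gamma/2}P_2\}$ satisfies $P_1(\cE)\le e^{-\gamma/4}P_1(\cE)+\delta'$. Therefore
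\begin{equation}\label{eq:rare}
P_2(\cE)\le P_1(\cE)\le\delta'/(1-e^{-\gamma/4}).
\end{equation}
We apply this to $\bar t=\frac\kappa2\sigma$ and to $t^\xi=\bar t+\frac\kappa2\xi$, where $\xi\in\{-1,1\}^n$ is uniformly random.

By the choice of $C$ we have $B\ge3C_0R^2L$. Lemma~\ref{lem:stable}, with $b=0$ and $3L$ in place of $L$, shows that $\tau\sim P$ is stable and has $S>B$ with probability at least $\delta-3\delta^3\ge\delta/2$. Fix such a transcript. Move from $\bar t$ to $t^\xi$ one coordinate at a time. By \eqref{eq:step},
\[
F(t^\xi)/F(\bar t)=\prod_i\big(1+\tfrac\kappa2\xi_ih_i\big),
\]
where $h_i$ is evaluated at a point of $[-\kappa,\kappa]^n$ that depends only on $\xi_1,\dots,\xi_{i-1}$. Let $Y=-\sum_i\xi_ih_i$. Using \eqref{eq:stable} and $\ln(1+x)\le x-x^2/3$ for $|x|\le1/2$, we get
\begin{equation}\label{eq:Y}
\ln\frac{F(\bar t)}{F(t^\xi)}\ge\frac\kappa2Y+\frac{\kappa^2}{24}S .
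\end{equation}

We claim that $Y\ge\sqrt{SL}$ with probability at least $e^{-16L}/4$. Consider instead independent signs with means $-\alpha u_i$, where $\alpha=4\sqrt{L/S}\le1/R$. Under this biased law, $Y-\alpha\langle u,h\rangle$ is a sum of martingale differences, and its variance is at most $\E\|h\|^2\le2S$. Moreover $\alpha\langle u,h\rangle\ge3\sqrt{SL}$ always. By Chebyshev's inequality and $L\ge1$, the event $Y\ge\sqrt{SL}$ has biased probability at least $1/2$. The density of the biased law with respect to the uniform law has second moment $\prod_i(1+\alpha^2u_i^2)\le e^{16L}$. The claim follows from the Cauchy--Schwarz inequality.

By \eqref{eq:Y}, for independent $\tau\sim P$ and uniform $\xi$, we have $F_\tau(\bar t)\ge e^\gamma F_\tau(t^\xi)$ with probability at least $\delta^{17}/8$. On this event, either $F_\tau(\bar t)\ge e^{\gamma/2}P(\tau)$ or $P(\tau)\ge e^{\gamma/2}F_\tau(t^\xi)$. So \eqref{eq:rare} gives
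\[
\delta^{17}/8\le2\delta'/(1-e^{-\gamma/4}).
\]
Finally, $\gamma\ge\frac\kappa2\sqrt{3C_0}\,R\ge\min\{1,R\}\ge\delta$, so $1-e^{-\gamma/4}\ge\delta/8$. Hence $\delta'\ge\delta^{18}/128>\delta^{23}$.
\end{proof}

\subsection{Intuition}\label{sec:intuition}

The incorrect analyses examined in \cite{CM} factor the probability of a transcript as if different answers were independent. Lemma~\ref{lem:mono} is the part of that idea that is true. When all queries move in the same direction, the joint likelihood ratio is \emph{at least} the product of the single-query ratios. A likelihood ratio is rarely large, so this product is rarely large either. Using this fact for opposite tilts bounds the linear term $\sum_iu_i$ on both sides, and it also bounds the interaction between the queries. What remains is the quadratic term, which is the score.

It is essential that the published outcomes are cells. Consider a mechanism that lets the analyst choose an odd $k$, adds Laplace noise to $k$ queries, announces only whether most of them are positive, and halts. Queries that equal $-1/2$ on $D$ and $1/2$ on $D'$ distinguish the two databases with probability tending to $1$. So the mechanism is not $(\eps,\delta)$-differentially private for any finite $\eps$ and $\delta<1$. Yet it publishes a single bit, and it permits no reconstruction.

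\section{Reconstructing the Data using a Comparison Mechanism}\label{sec:recon}

A privacy violation concerns one pair of databases, and the last example shows that it may disclose only one bit. In this section we show that comparison mechanisms cannot fail in this way.

Let $X$ be the database under attack, which need not be related to $D$ or $D'$. Let $x_1(X),\dots,x_m(X)$ be any $\{0,1\}$-valued functions that the adversary wishes to learn. They could indicate the presence of $m$ individuals, or they could be the bits of an encoding of the whole database.

Algorithm~\ref{alg:attack} replays an instance on which the score is often large. It answers almost every query as $D$ would, and moves a small random fraction of the queries to their values on $D'$. Which queries move depends on the target bits. The fraction must be small, because the mechanism might otherwise notice the change and halt. The choice of this fraction follows the square-root law of covert communication \cite{BGT}. The decoder is a correlation test of the kind used in fingerprinting and tracing \cite{Tardos,DSSUV}.

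\begin{algorithm}[t]
\caption{Attack Algorithm}\label{alg:attack}
{\bf Input}: An instance with neighbors $D,D'$, parameters $B$ and $\eta$, access to the mechanism on $X$\\
{\bf Output}: Guesses for $x_1(X),\dots,x_m(X)$
\begin{algorithmic}[1]
\State $L\gets\ln(6/\eta)$ and $p\gets\eta/\sqrt{BL}$
\State For each register $i$, independently draw $j_i$ uniformly from $\{1,\dots,m\}$, two bits $z_i[0],z_i[1]$ with mean $p$, and a bit $\beta_i$ with mean $\kappa$.
\State Run the analyst of the instance against the mechanism, replacing each query $q_i$ by
\[
\hat q_i(X)=q_i(D)+\beta_i\,z_i[x_{j_i}(X)]\,\big(q_i(D')-q_i(D)\big).
\]
\State Let $\tau$ be the transcript. For each $j$, guess the value $a\in\{0,1\}$ that maximizes
\[
\sum_{i:\,j_i=j}z_i[a]\left(\frac{P^{(i)}(\tau)}{P(\tau)}-1\right).
\]
\end{algorithmic}
\end{algorithm}

Each $\hat q_i$ is an affine function of one target bit. Its range has length at most $1$, so it is a legal query.

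\begin{lemma}\label{lem:attack}
Let $m\ge1$, $0<\eta\le1/2$ and $B\ge Cm^2\eta^{-2}\ln^2(m/\eta)\ln(1/\eta)$. If the instance satisfies $P(S>B)\ge\delta$, then on every database $X$, Algorithm~\ref{alg:attack} guesses all $m$ bits correctly with probability at least $\delta-3\eta$.
\end{lemma}
\begin{proof}
Taking $C$ large enough, we have
\begin{equation}\label{eq:Bbig}
B\ge C_0R^2L,\qquad B\ge L/\kappa^2,\qquad pB\ge100\kappa^{-2}m\ln(m/\eta).
\end{equation}
Fix $X$. Put $z_i=z_i[x_{j_i}(X)]$ and $z_i'=z_i[1-x_{j_i}(X)]$. The variables $j_i,z_i,z_i',\beta_i$ are all independent, and $z_i,z_i'$ have mean $p$. Given all the triples $(j_i,z_i,z_i')$, the transcript has law $F(\kappa\sigma_1z_1,\dots,\kappa\sigma_nz_n)$. Its unconditional law is therefore $F(b)$, where $b=p\kappa\sigma$. Also, the variables $j_i$ and $z_i'$ are independent of the pair $(z,\tau)$.

\stitle{Step 1: The score is still large.}
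Put $T=\sqrt{L/B}$, so that $p\le T\le\kappa$. Let $\mathcal G$ be the set of transcripts that satisfy \eqref{eq:d} and conclusion (ii) of Lemma~\ref{lem:osc} for these $b,T,L$. Under $F(b)$ it has probability at least $1-6e^{-L}=1-\eta$.

Suppose that $\tau\in\mathcal G$ has $S\le B$. By \eqref{eq:d} and \eqref{eq:Bbig}, $\sqrt{S_b}\le\sqrt S+\|d\|\le\frac98\sqrt B$, so $S_b\le2B$. Conclusion (ii) with $s=p\kappa$ gives
\[
\ln\frac{F_\tau(b)}{P(\tau)}\le17p\kappa\cdot9\sqrt{BL}=153\kappa\eta\le\ln(1+\eta).
\]
Under $F(b)$, these transcripts thus have total probability at most $(1+\eta)P(S\le B)\le1-\delta+\eta$. It follows that with probability at least $\delta-2\eta$, the attack sees a transcript in $\mathcal G$ with $S>B$. By Lemma~\ref{lem:stable}, such a transcript is stable.

\stitle{Step 2: A stable transcript with a large score can be decoded.}
Condition on such a transcript $\tau$, and fix $j$. Put
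\[
Z_i=1_{\{j_i=j\}}\,\sigma_iu_i\,(z_i-z_i').
\]
The guess for bit $j$ is correct if $\sum_iZ_i>0$. Reveal the triples $(j_i,z_i,z_i')$ in order of $i$. Let $t^i$ have coordinates $\kappa\sigma_rz_r$ for $r<i$ and $b_r$ for $r\ge i$, and write $h_i=h_i(t^i)$. Given the earlier triples, the probability of $\tau$ is $F(t^i)$. So by Bayes' rule and \eqref{eq:step},
\[
\Pr[z_i=1\mid\tau,\text{earlier triples}]=p\,\big(1+(1-p)\kappa\sigma_ih_i\big)\le2p .
\]
Let $\E_i$ denote expectation given $\tau$ and the earlier triples. Then
\[
\E_iZ_i=\frac{p(1-p)\kappa}{m}\,u_ih_i,\qquad\E_iZ_i^2\le\frac{3p}m\,u_i^2 .
\]
Take $\lambda=\kappa/16$, so that $|\lambda Z_i|\le1$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we have $\E_ie^{-\lambda Z_i}\le e^{a_i}$, where
\[
a_i=\frac pm\big(-\lambda(1-p)\kappa\,u_ih_i+3\lambda^2u_i^2\big).
\]
Each $a_i$ is determined by the earlier triples, so $\E[\exp(-\lambda\sum_iZ_i-\sum_ia_i)\mid\tau]\le1$. By \eqref{eq:stable} and $p\le1/2$, for every value of the triples,
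\[
\sum_ia_i\le\frac{pS}m\Big(-\frac38\lambda\kappa+3\lambda^2\Big)\le-\frac{\kappa^2pB}{100m}\le-\ln(m/\eta).
\]
Hence $\Pr[\sum_iZ_i\le0\mid\tau]\le\eta/m$. A union bound over $j$, together with Step~1, completes the proof.
\end{proof}

Combining the attack with the privacy analysis of Section~\ref{sec:model} gives our main result.

\begin{theorem}\label{thm:recon}
Let $m\ge1$ and $0<\eta\le1/2$. Suppose that a comparison mechanism is not $(\eps,\delta)$-differentially private, where
\[
\eps\ge Cm^2\eta^{-2}\ln^2(m/\eta)\ln(1/\eta).
\]
Then for any $m$ target bits there is a randomized analyst that, on every database, outputs all of them correctly with probability at least $\delta-\eta$, using a single run of the mechanism.
\end{theorem}
\begin{proof}
On some instance, the privacy loss exceeds $\eps$ with probability more than $\delta$ under $P$. Let $B$ be the smallest value allowed in Lemma~\ref{lem:attack}, and let $L=\ln(6/\eta)$. If the constant in the theorem is large enough, $\eps$ is at least the bound in Lemma~\ref{lem:loss}. That lemma then gives $P(S>B)\ge\delta-4e^{-L}\ge\delta-\eta$. By Lemma~\ref{lem:attack}, the attack succeeds with probability at least $\delta-4\eta$. Replacing $\eta$ by $\eta/4$ changes only the constant.
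\end{proof}

For mechanisms that accept unbounded streams, the constants disappear. Let
\[
\delta^*=\inf\{\delta:\text{the mechanism is $(\eps,\delta)$-differentially private for some finite $\eps$}\}.
\]
Let $\rho_m$ be the supremum, over randomized analysts, of the minimum, over databases $X\subseteq\{1,\dots,m\}$, of the probability that the analyst outputs $X$ exactly.

\begin{corollary}\label{cor:identity}
Every comparison mechanism satisfies $\rho_m\ge\delta^*$ for all $m$, and
\[
\lim_{m\to\infty}\rho_m=\delta^* .
\]
\end{corollary}
\begin{proof}
If $\delta<\delta^*$, Theorem~\ref{thm:recon} applies for every $m$ and $\eta$. So $\rho_m\ge\delta^*$.

Conversely, suppose that the mechanism is $(\eps,\delta)$-differentially private, and fix an analyst. On the empty database, some singleton $\{j\}$ with $j\le m$ is output with probability at most $1/m$. On the database $\{j\}$, it is then output with probability at most $e^\eps/m+\delta$. Hence $\limsup_m\rho_m\le\delta$.
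\end{proof}

For example, \eqref{eq:gptt} and Lemma~\ref{lem:attack} give $\rho_m=\delta^*=1$ for GPTT, whatever its threshold noise.

\stitle{Limits of Reconstruction:}
The Laplace mechanism with many queries discloses a number of bits roughly proportional to its privacy loss. One might hope to improve Theorem~\ref{thm:recon} to match this, but a mechanism can prevent it by monitoring its own answers.

\begin{theorem}\label{thm:tight}
For every sufficiently large $k$ there is a comparison mechanism with $\eps_0=1$ that is not $(ck,1/2)$-differentially private and has $\rho_m\le C\sqrt k/m$ for all $m$.
\end{theorem}
\begin{proof}
The mechanism adds Laplace noise of scale $1$ to each query, and publishes which of $(-\infty,-1)$, $[-1,1]$ and $(1,\infty)$ contains the result. Let $N_t$ count the results outside $[-1,1]$ among the first $t$. The mechanism halts when $t=k$ or $N_t>t/e+\sqrt k$.

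Take queries that equal $0$ on $D$ and $1$ on $D'$. On $D$, each result is outside $[-1,1]$ with probability $1/e$. By Kolmogorov's maximal inequality, all $k$ queries are answered with probability at least $3/4$. On that event the privacy loss agrees with a sum of $k$ independent, identically distributed, bounded terms with positive mean. So for a suitable $c$ and large $k$, the loss is at least $2ck$ on a set $\cE$ with $P(\cE)\ge2/3$. Then $e^{ck}P'(\cE)+1/2\le e^{-ck}+1/2<P(\cE)$, which proves the first claim.

For a query with value $a$, let $\pi_a$ be the law of the outcome, and let $o(a)$ be the probability that the result is outside $[-1,1]$. The function $o$ increases with $|a|$, and it equals $\cosh(a)/e$ for $|a|\le1$. Also $\mathrm{KL}(\pi_a\|\pi_0)$ is at most $\ln(2e)$, and at most $(e^{|a|}-1)^2$. Therefore
\[
\mathrm{KL}(\pi_a\|\pi_0)\le C\min\{a^2,1\}\le C\big(o(a)-1/e\big).
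\]
Fix a deterministic analyst and a database. Let $a_1,\dots,a_J$ be the values of the queries that are answered. Compare the transcript with the one obtained when every query value is replaced by $0$, whose law does not depend on the database. By the chain rule and optional stopping, the divergence is at most
\[
C\,\E\sum_{t\le J}\big(o(a_t)-1/e\big)=C\,\E[N_J-J/e]\le C(\sqrt k+1).
\]
This bounds the mutual information between the transcript and a uniformly random $X\subseteq\{1,\dots,m\}$. By Fano's inequality, $X$ is recovered with probability at most $C\sqrt k/m$. Averaging over the coins of a randomized analyst gives the same bound.
\end{proof}

\stitle{Discussion:}
Corollary~\ref{cor:identity} shows that approximate privacy, and not pure privacy, marks the boundary of reconstruction. For instance, SVT with a cutoff and a noiseless threshold has no finite pure privacy parameter on unbounded streams, but it has $\delta^*=0$ \cite{CL}. Conversely, a comparison mechanism with $\delta^*>0$ cannot be defended on the ground that its violation involves only a contrived pair of databases. That pair supplies an attack on every database.

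The attack also says something about query noise that is not admissible. Suppose that a variant uses any log-concave query noise, such as Gaussian noise, or none at all. Adding independent Laplace noise to each query turns it into a comparison mechanism $M^+$, because the convolution is admissible. An adversary can simulate $M^+$ by adding random constants to its queries. So either the extra noise gives a finite $\eps$ for every $\delta>0$, or the original variant permits total reconstruction with probability at least $\delta^*(M^+)>0$. This covers GPTT without query noise, for which the attack of \cite{CM} was designed.

\section{Conclusion}\label{sec:conc}

We analyzed the mechanisms that publish comparisons among hidden noisy queries and thresholds. Although their answers are correlated, their privacy is governed by the effects of single queries. When the score is small the mechanism is private, and when it is large the mechanism permits reconstruction. On unbounded streams, the best achievable $\delta$ equals the probability of disclosing the whole database.

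The attack is given a violating instance, and we have not analyzed the time needed to find one or to compute the ratios $P^{(i)}(\tau)/P(\tau)$. Our proofs also need the logarithm of the query noise density to be Lipschitz. We leave open whether Corollary~\ref{cor:identity} holds as stated for Gaussian noise.

\end{document}
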